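\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On sharp sampling thresholds and a curse of depth for wide Bayesian tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling is studied for fully connected tanh classifiers with $H$ hidden layers of width $m$, weight decay $\alpha$ and $K$ data points with bounded features, in the worst case over the data and the input dimension. Two thresholds are identified. At fixed depth with $\alpha\asymp m^a$ and $0\le a<1$, the threshold is $a=(H-1)/(H+1)$. For prior variance $s^2/m$ with $s>1$ and depth $H\sim\gamma\ln m$, it is $\gamma=1/\ln\chi(s)$, where $\chi$ is the expansion factor of the order-to-chaos transition. With stronger decay or smaller depth, sampling takes polynomial time if $K\le m^\delta$ for a small enough $\delta>0$. With weaker decay or larger depth, there is no polynomial sampler for any $\delta>0$ unless $\mathrm{NP}=\mathrm{RP}$. The hard instances have input dimension a large power of $m$. They include networks with two hidden layers that satisfy Chak's condition for tail-matching importance sampling, and the tail-matching proposal is shown to be equally hard to sample.
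\end{abstract}

\section{Introduction}
Under general smoothness assumptions, nonlogconcave sampling requires exponentially many evaluations of the density~\cite{chak,hz}. Large dimension can nevertheless help. Chak~\cite{chak} gives conditions under which a target $\mu\propto e^{-U}$ on $\R^d$ is at bounded $\chi^2$ divergence from a \emph{tail-matching} proposal $\pi\propto e^{-T\circ U}$, in which the low values of $U$ are flattened. For potentials that are convex outside a small enough ball, this leads to a polynomial algorithm. The conditions are also verified in~\cite[Section~5.2]{chak} for Bayesian neural networks with sufficiently many neurons. For these, it is left open there whether $\pi$ can be sampled in polynomial time.

The question is considered here for the basic architecture. For an input $x\in[-1,1]^p$ and $\phi=\tanh$, let
\[
h^1=W^1x+b^1,\qquad h^{\ell+1}=W^{\ell+1}\phi(h^\ell)+b^{\ell+1}\quad(1\le\ell\le H),
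\]
where $h^1,\dots,h^H\in\R^m$ and $h^{H+1}\in\R^2$. Let $\theta\in\R^d$ collect all weights and biases. Those of the first $H$ layers are called hidden. Set $f(x)=h^{H+1}_1-h^{H+1}_2$ and $\sigma(t)=1/(1+e^{-t})$. Given data $(x_i,y_i)_{i\le K}$ with $y_i\in\{\pm1\}$, the regularized softmax loss is
\begin{equation}\label{U}
U(\theta)=\alpha|\theta|^2-\ln\Lambda(\theta),\qquad \Lambda(\theta)=\prod_{i=1}^K\sigma(y_if(x_i))^\beta .
\end{equation}
The choice $\beta=1$ gives the ordinary posterior, and $\beta=1/K$ gives the averaged loss. For the latter, the condition of~\cite[Corollary~5.5]{chak} reads
\begin{equation}\label{chakcond}
40e\big(2\sqrt{\ln2}+\sqrt{(m+1)/\alpha}\,\big)^2\le d-1 .
\end{equation}
For large $m$, it holds once $\alpha m(H-1)$ exceeds a constant. It therefore becomes easier to satisfy as the network is made wider or deeper.

Other work also points to benefits of size. For fixed data and depth and a Gaussian likelihood, Hron et al.~\cite{hron} show that the hidden weights revert to their prior as $m\to\infty$. Quantitative Gaussian approximations under the prior are given in~\cite{bt}, with constants that depend on the inputs. McDonald and Barron~\cite{mb} reduce posterior sampling to logconcave sampling for large networks with one hidden layer and a uniform prior. Tiwary, Jhajharia and Banerjee~\cite{tjb} give sufficient widths, explicit in the depth, for a log-Sobolev inequality after a cutoff. On the negative side, classical hardness results for training, such as~\cite{br}, concern networks with far fewer neurons than data points. None of these results determines when a width polynomial in $K$ suffices for sampling.

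\subsection{Summary of results}
Let $\nu=N(0,vI_d)$ be the prior, so that $\mu\propto\Lambda\nu$, and write
\[
v=1/(2\alpha),\qquad s^2=mv .
\]
For a standard Gaussian $Z$, define
\[
V(q)=s^2\,\E\phi(\sqrt qZ)^2,\qquad X(q)=s^2\,\E\phi'(\sqrt qZ)^2 .
\]
Let $q_*$ be the largest fixed point of $V$ in $[0,\infty)$. Set $\chi(s)=X(q_*)$ for $s>1$ and $\chi(s)=1$ for $s\le1$. The range $s>1$, on which $\chi(s)>1$, is the chaotic phase of~\cite{poole,schoen}, and there $\chi$ is the expansion factor studied in those works.

Two regimes are considered as $m\to\infty$, each with an exponent $\xi$. In both, $H$ and the rational number $\alpha$ are computable in time polynomial in $m$.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} \emph{Logarithmic depth.} Here $s>0$ is fixed, $H/\ln m\to\gamma\in(0,\infty)$ and
\[\xi=\gamma\ln\chi(s)-1.\]
\item\label{B} \emph{Fixed depth.} Here $H\ge1$ is fixed, $\alpha\asymp m^a$ with $a\in[0,1)$ and
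\[\xi=(1-a)(H+1)/2-1 .\]
\end{enumerate}
Informally, $m^\xi$ is the squared change in $f$, to first order, when one neuron of the first layer changes sign.

A \emph{polynomial sampler} is a randomized algorithm which, given rational data, any sufficiently large $m$ and $\epsilon\in(0,1)$, runs in time polynomial in $m$, $1/\epsilon$ and the size of the data. It returns a rational vector $\hat\theta$ that can be coupled with $\theta\sim\mu$ so that $\mathbb P(|\hat\theta-\theta|>\epsilon)\le1/4$. The sign of $\xi$ decides whether polynomial overparametrization yields such a sampler.
\begin{itemize}
\item If $\xi<0$, there is $\delta>0$ such that a polynomial sampler exists for all data with $K\le m^\delta$ and all $\beta\in(0,1]$ (Theorem~\ref{easy}).
\item If $\xi>0$, then for every $\delta>0$ there is no polynomial sampler for data with $K\le m^\delta$, unless $\mathrm{NP}=\mathrm{RP}$. This holds for $\beta=1$, and in regime~\ref{B} also for $\beta=1/K$ (Theorem~\ref{hard}).
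\end{itemize}
The critical weight decay at fixed depth is thus $m^{(H-1)/(H+1)}$, which increases with the depth. The critical depth in the chaotic phase is $\ln m/\ln\chi(s)$. In particular, with $\alpha$ fixed, two hidden layers already make sampling hard, although~\eqref{chakcond} holds. Corollary~\ref{flat} transfers this to $\pi$, which answers the question from~\cite{chak} in the negative unless $\mathrm{NP}=\mathrm{RP}$.

The input dimension is unrestricted in both statements, and the hard instances use this: $p$ is a large power of $m$, so that the first layer is saturated. Nothing is claimed about hardness for $p\le m$, or about the case $\xi=0$.

The hard data consist of pairs of close inputs with opposite labels. With high probability, a fixed neuron distinguishes no pair unless its weights encode a solution of an NP-hard problem. Such neurons are very unlikely under the prior, but if $\xi>0$ the later layers amplify their effect enough to outweigh this.

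Section~\ref{tv} proves the positive result, Section~\ref{intr} proves the negative one, and Section~\ref{flatsec} treats the tail-matching proposal.

\paragraph*{Notation}
Constants $c,C>0$ may depend on the fixed parameters, but not on $m$ or the data, and $m$ is always taken large. The $L^2$ norm of a random variable is $\|\cdot\|$. The Euclidean and operator norms are $|\cdot|$, and the Frobenius norm is $|\cdot|_F$. The vector of ones is $\one$, and $\mathrm{TV}$ is the total variation distance.

\section{Total variation estimate}\label{tv}
Fix $N$ inputs and let $h_j^\ell\in\R^N$ list the values of the $j$th coordinate of $h^\ell$ on them. Under $\nu$ and given the earlier layers, the vectors $h_j^\ell$ are i.i.d.\ with law $N(0,G_\ell)$, where $G_1$ is deterministic and
\[
G_{\ell+1}=v\sum_{j=1}^m\phi(h^\ell_j)\phi(h^\ell_j)^\top+v\one\one^\top .
\]
The conditional mean of $G_{\ell+1}$ is $\Phi(G_\ell)$, where
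\[
\Phi(G)=s^2\,\E_{h\sim N(0,G)}\phi(h)\phi(h)^\top+v\one\one^\top .
\]
For $\ell\ge2$, the diagonal entries of $G_\ell$ are at most $2s^2$. Given the hidden weights, the values of $f$ have law $N(0,2G_{H+1})$.

\subsection{Estimates for one layer}
The function $V$ increases, $V(q)/q$ decreases strictly from $s^2$ to $0$, and $X$ decreases. Moreover,
\[
V(q)\asymp s^2\min(q,1),\qquad X(q)\asymp s^2/(1+\sqrt q).
\]
In particular, $q_*>0$ exactly when $s>1$, and $q-V(q)$ is bounded below by a positive constant on compact subsets of $(q_*,\infty)$. Hence for fixed $s$ and $\eta>0$ there are $\kappa>0$ and $\ell_0$ such that
\begin{equation}\label{var}
q_2\le2s^2,\quad q_{\ell+1}\le V(q_\ell)+\kappa\ \ (\ell\ge2)\qquad\Longrightarrow\qquad q_\ell\le q_*+\eta\ \ (\ell\ge\ell_0).
\end{equation}

\begin{lemma}\label{layer}
\begin{enumerate}[label=(\roman*)]
\item\label{l1} The function $R(q)=qX(q)/V(q)$ is strictly increasing and extends continuously by $R(0)=1$. In particular, $\chi(s)=R(q_*)$.
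\item\label{l2} Let $(h,h')$ be centred and jointly Gaussian, with $\|h\|^2=q$ and $\|h-h'\|\le r\sqrt q$ for some $r<1$. Then
\[s^2\|\phi(h)-\phi(h')\|^2\le X(q)\|h-h'\|^2/(1-r).\]
\item\label{l3} Let $G\succeq\lambda I$ have diagonal entries at most $q$. Then $\Phi(G)\succeq\lambda e^{-4\sqrt\lambda}X(q)I$. If $s\ge1$ and $q=2s^2$, then also $\Phi(G)\succeq cs\min(\lambda,\sqrt\lambda)I$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l1} A primitive of $(\phi')^2$ is $\phi-\phi^3/3$. Gaussian integration by parts shows that $R(q)$ is the mean of
\[
\frac{x(1-\phi(x)^2/3)}{\phi(x)}=1+\sum_{k\ge2}\Big(\frac1{2k+1}-\frac1{6k-3}\Big)\phi(x)^{2k}
\]
under the density proportional to $\phi(x)^2e^{-x^2/(2q)}$ on $(0,\infty)$. This function of $x$ is strictly increasing, and the densities have a strictly monotone likelihood ratio. The limit at $0$ follows from $X(q)\to s^2$ and $V(q)/q\to s^2$.

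\ref{l2} Let $h_t=h+t(h'-h)$, so that $\|h_t\|\ge(1-r)\sqrt q$ for $t\in[0,1]$. Monotonicity of $X$ and comparison of Gaussian densities give $s^2\E\phi'(h_t)^2\le X(q)/(1-r)$. Write $h'-h$ as a multiple of $h_t$ plus an independent centred Gaussian. Since $\phi'(h_t)^2$ decreases with $h_t^2$, these two variables are negatively correlated. Therefore
\[\E[\phi'(h_t)^2(h'-h)^2]\le\E[\phi'(h_t)^2]\,\|h'-h\|^2.\]
Minkowski's inequality in $t$ concludes.

\ref{l3} Write $h=h'+\sqrt\lambda Z$, with $Z$ a standard Gaussian vector independent of $h'$. Then $\Phi(G)\succeq s^2\E\operatorname{Cov}(\phi(h)\mid h')$, which is diagonal. By Cauchy--Schwarz, integration by parts and $|(\ln\phi')'|\le2$,
\[
\operatorname{Var}\phi(y+\sqrt\lambda Z_i)\ge\lambda\big(\E\phi'(y+\sqrt\lambda Z_i)\big)^2\ge\lambda e^{-4\sqrt\lambda}\phi'(y)^2 .
\]
This gives the first bound, and also the second if $\lambda\le1$. If $\lambda>1$, the variance is at least $c$ for $|y|\le\sqrt\lambda$, and $\mathbb P(|h'_i|\le\sqrt\lambda)\ge c\sqrt\lambda/s$.
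\end{proof}

The next lemma controls the empirical error without a lower bound on any eigenvalue. This is what makes Theorem~\ref{easy} uniform in the data.

\begin{lemma}\label{root}
Let $Y\in\R^K$ satisfy $|Y_i|\le C(1+|Z_i|)$, where the $Z_i$ are standard Gaussians, not necessarily independent. Let $\Sigma=\E YY^\top$, and let $\hat\Sigma$ be its empirical version from $m$ independent copies. For $t\ge K\ln m$, with probability at least $1-e^{-t}$,
\[|\hat\Sigma^{1/2}-\Sigma^{1/2}|_F\le C't^4/\sqrt m .\]
\end{lemma}
\begin{proof}
Let $\tilde Y=Y$ if $|Y|\le C_1t$ and $\tilde Y=0$ otherwise. For $C_1$ large, $\mathbb P(Y\ne\tilde Y)\le e^{-5t}$ and $\E|Y-\tilde Y|^2\le C/m$. For a unit vector $u$, the variance of $(u\cdot\tilde Y)^2$ is at most $(C_1t)^2$ times its mean. By Bernstein's inequality, the square roots of its empirical and true means differ by at most $Ct\sqrt{x/m}$, with probability at least $1-2e^{-x}$. Take $x=Ct$ and a $1/m$-net of the sphere with at most $(3m)^K$ points. It follows that, with probability at least $1-e^{-t}$,
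\[
\big||\hat\Sigma^{1/2}u|-|\Sigma^{1/2}u|\big|\le\eta:=Ct^{3/2}/\sqrt m\qquad\text{for all unit }u.
\]
Put $E=\hat\Sigma^{1/2}-\Sigma^{1/2}$ and $F=\hat\Sigma^{1/2}+\Sigma^{1/2}$. Then $|u^\top(\hat\Sigma-\Sigma)u|\le\eta(|Fu|+|Eu|)$. Work in an eigenbasis of $F$ and let $w_{ij}=(F_{ii}+F_{jj})/2$. Since $\hat\Sigma-\Sigma=(EF+FE)/2$, taking $u$ in the span of the $i$th and $j$th basis vectors gives
\[w_{ij}|E_{ij}|\le\eta(2w_{ij}+|E|_F).\]
Both square roots are positive semidefinite, so $|E_{ij}|\le w_{ij}$. Hence $E_{ij}^2\le2\eta|E_{ij}|+\eta|E|_F\le3\eta|E|_F$. Summation gives $|E|_F\le3K^2\eta$.
\end{proof}

\subsection{Main estimate}
\begin{theorem}\label{easy}
Assume~\ref{A} or~\ref{B} with $\xi<0$, and let $\delta=|\xi|/50$. For large $m$, all $p$, all $\beta\in(0,1]$ and all data with $K\le m^\delta$, the laws of the hidden weights under $\mu$ and $\nu$ are within $m^{-\delta}$ in total variation. Consequently, these posteriors admit a polynomial sampler.
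\end{theorem}
\begin{remark}
Coupling Gaussian vectors layer by layer through square roots of covariances follows~\cite{bt}. There, squared errors are propagated with the global Lipschitz constant, which costs a factor $s^2$ per layer. Reaching the threshold requires the smaller factor $R$.
\end{remark}
\begin{proof}
Let $\bar G_1=G_1$ and $\bar G_{\ell+1}=\Phi(\bar G_\ell)$, with diagonal entries $q_{\ell,i}>0$. Call $G$ \emph{$r$-close at level $\ell$}, for $r\in[0,\infty)^K$, if there is a centred jointly Gaussian pair $(g,\bar g)$ with covariances $G,\bar G_\ell$ and $\|g_i-\bar g_i\|\le r_i\sqrt{q_{\ell,i}}$ for all $i$. Any pair with the required second moments suffices, since it may be replaced by the centred Gaussian pair with the same joint second moments.

Suppose that $G_\ell$ is $r$-close at level $\ell$, with all $r_i<1$. For an independent standard Gaussian $Z_0$, the vectors $s\phi(g)+\sqrt vZ_0\one$ and $s\phi(\bar g)+\sqrt vZ_0\one$ have second moments $\Phi(G_\ell)$ and $\bar G_{\ell+1}$. By Lemma~\ref{layer}\ref{l2} and $q_{\ell+1,i}\ge V(q_{\ell,i})$, the matrix $\Phi(G_\ell)$ is close at level $\ell+1$, with parameters $r_i(R(q_{\ell,i})/(1-r_i))^{1/2}$.

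Next, $\|g_i\|\le2\sqrt{q_{\ell,i}}$ and $V(q)\ge cs^2\min(q,1)$. So $Y_i=s\phi(g_i)/\sqrt{q_{\ell+1,i}}$ satisfies the assumption of Lemma~\ref{root}, which is applied with $t=m^{|\xi|/16}$. Multiply a common standard Gaussian vector by $\hat\Sigma^{1/2}$ and by $\Sigma^{1/2}$, undo the normalization, and add $\sqrt vZ_0\one$ to both. This couples $N(0,G_{\ell+1})$ with $N(0,\Phi(G_\ell))$. By gluing the two couplings, with conditional probability at least $1-e^{-t}$, the matrix $G_{\ell+1}$ is $r'$-close at level $\ell+1$, where
\[
r_i'=r_i\big(R(q_{\ell,i})/(1-r_i)\big)^{1/2}+Ct^4/\sqrt m .
\]
The recursion starts from $r=0$ at level $1$, and $R\ge1$. As long as its values stay below $1/(2H)$, they are therefore bounded by
\begin{equation}\label{rec}
CHt^4m^{-1/2}\prod_{\ell=2}^HR(q_{\ell,i})^{1/2}.
\end{equation}
In regime~\ref{A}, Lemma~\ref{layer}\ref{l1} and~\eqref{var} give $\prod_{\ell=2}^HR(q_{\ell,i})\le\chi^Hm^{o(1)}$. In regime~\ref{B}, this product is at most $Cs^{H-1}$. In both cases~\eqref{rec} is at most $m^{\xi/4+o(1)}/s<1/(2H)$, which closes the induction. Thus, outside an event of $\nu$-probability $He^{-t}$, the matrices $G_{H+1}$ and $\bar G_{H+1}$ admit a Gaussian coupling with $\|g_i-\bar g_i\|\le m^{\xi/4+o(1)}$.

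Let $\bar\Lambda(G)=\E_{g\sim N(0,G)}\prod_i\sigma(\sqrt2y_ig_i)^\beta\le1$. The posterior law of the hidden weights has density proportional to $\bar\Lambda(G_{H+1})$ with respect to their prior. Under the coupling, $\sum_i|g_i-\bar g_i|\le m^{-2\delta}$ except with probability $2Ke^{-t}$. Since $\ln\sigma$ is $1$-Lipschitz,
\[
\bar\Lambda(G_{H+1})=(1+O(m^{-2\delta}))\bar\Lambda(\bar G_{H+1})+O(Ke^{-t}).
\]
\v Sid\'ak's inequality~\cite{sidak} states that $\mathbb P(\max_i|\bar g_i|\le1)\ge\prod_i\mathbb P(|\bar g_i|\le1)$. It gives $\bar\Lambda(\bar G_{H+1})\ge(c/(1+s))^K\ge e^{-t/2}$. Hence $\E|\bar\Lambda(G_{H+1})/\bar\Lambda(\bar G_{H+1})-1|=O(m^{-2\delta})$, which proves the first assertion.

To sample, draw the hidden weights from the prior and then the last layer from its conditional posterior. The potential of the latter has Hessian between $2\alpha I$ and $(2\alpha+Km)I$. The unadjusted Langevin algorithm therefore reaches Wasserstein accuracy $\epsilon/100$ in polynomially many steps~\cite{dm}. Its update is a contraction, so polynomially many bits of working precision suffice.
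\end{proof}

\section{Intractability}\label{intr}
\begin{theorem}\label{hard}
Let $\xi>0$ and $\delta>0$. Assume either~\ref{A} with $\beta=1$, or~\ref{B} with $\beta=1$ or $\beta=1/K$. If there is a polynomial sampler for all data with $K\le m^\delta$, then $\mathrm{NP}=\mathrm{RP}$. Only data with $p\le m^C$ are needed.
\end{theorem}

The source of hardness is Chan's theorem~\cite{chan} for the Hadamard predicate. For $r=2^j-1\ge3$, this predicate accepts $r+1$ patterns of $r$ literals. For every $\eta>0$, it is NP-hard to distinguish instances in which a fraction $1-\eta$ of the constraints can be satisfied from those in which at most a fraction $(r+1)2^{-r}+\eta$ can.

Take $\eta=2^{-r}$ and replace each constraint by the $r+1$ conjunctions describing its accepted patterns. The two fractions become at least $c_0=1/(2r+2)$ and at most $2^{1-r}$. Call the fraction of conjunctions satisfied by $z\in\{\pm1\}^n$ the \emph{value} of $z$. For any $B$, a large choice of $r$ thus makes it NP-hard to distinguish
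\begin{equation}\label{gap}
\text{some $z$ has value at least $c_0$}\qquad\text{from}\qquad\text{every $z$ has value at most $c_0^B$.}
\end{equation}
The construction below uses randomized repetition as in~\cite{zuck}, and tests several equations through one linear combination in the spirit of~\cite{gr}. The main task is to show that the posterior concentrates on weights that solve the instance.

\subsection{The data}\label{data}
It may be assumed that $\delta\le1/4$ is as small as desired, that $1/\delta$ is an integer, and, after adding unused variables, that $n$ is large. Take an instance of~\eqref{gap} with $B=51/\delta$, and set
\[
J=n^{10},\qquad K=2J,\qquad m=K^{1/\delta}.
\]
Let $k$ be the largest integer with $c_0^k\ge1/n$, so that $c_0^{Bk}\le m^{-5}$. Note that $\xi>0$ implies $s>1$ and $H\ge2$, and that $v\le C$. In both regimes $(3s)^H$ is bounded by a power of $m$. Fix an integer power $L$ of $m$ with $L\ge4m^4(3s)^H$, and put
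\[Q=m^6L,\qquad A=m^6Q,\qquad P=AJ.\]

Independently for each $i\le J$, draw $k$ conjunctions uniformly with replacement. List their literals as $z_{j_l}=\varsigma_l$, draw independent uniform $t_l\in\{1,\dots,Q\}$, and set
\[
u_i=\sum_lt_l(e_{j_l}-\varsigma_le_0)\in\mathbb Z^{n+1},\qquad \tilde x_i^\pm=(u_i\pm e_0,\ AJ,\ \zeta Ai)\in\mathbb Z^{n+3}.
\]
Coordinates are numbered from $0$, and $\zeta=0$ in regime~\ref{A}, while $\zeta=1$ in regime~\ref{B}. Then $|u_i|\le mQ$, and all coordinates of $\tilde x_i^\pm$ are bounded by $P$. The input $x_i^\pm\in[-1,1]^p$ is obtained by repeating each coordinate of $\tilde x_i^\pm/P$ exactly $(mP)^2$ times. It receives the label $\pm1$.

A neuron of the first layer thus has preactivation $\omega\cdot\tilde x_i^\pm+b$, where $\omega_j$ is the sum of its weights over the $j$th block, divided by $P$. Under $\nu$, the $\omega_j$ are independent with variance $m^2v\in[m,Cm^2]$. In the definitions below, neurons belong to the first layer.

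Let $\mathcal E$ be the event that $|W^\ell|\le3s$ for $2\le\ell\le H+1$. The standard tail bound for the norm of a Gaussian matrix gives $\nu(\mathcal E^c)\le He^{-m/2}$. On $\mathcal E$, changing every output of the first layer by at most $2/L$ changes $f$ by at most $m^{-3}$.

Call a neuron \emph{revealing} if $|\omega_0|\ge1/L$ and, for more than a fraction $c_0^B$ of the conjunctions, every literal $z_j=\varsigma$ of the conjunction satisfies $|\omega_j-\varsigma\omega_0|\le|\omega_0|/2$. The assignment $z_j=\operatorname{sign}(\omega_j\omega_0)$ then has value greater than $c_0^B$. Let $\mathcal R$ be the set of $\theta$ with a revealing neuron. This set does not depend on the random data. Say that $\theta$ \emph{splits} pair $i$ if the outputs of some neuron on $x_i^+$ and $x_i^-$ differ by more than $2/L$.

\begin{lemma}\label{split}
For fixed $\theta\notin\mathcal R$, the pairs are split independently, each with probability at most $m^{-3}$.
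\end{lemma}
\begin{proof}
Independence holds by construction. On pair $i$, a neuron has preactivations $w\pm\omega_0$, where $w$ is $\sum_lt_l(\omega_{j_l}-\varsigma_l\omega_0)$ plus a nonrandom term. If $|\omega_0|<1/L$, it does not split the pair. Otherwise, except with probability $c_0^{Bk}$, some $l$ has $|\omega_{j_l}-\varsigma_l\omega_0|>|\omega_0|/2$. Given everything but $t_l$, at most $4L+5$ values of $t_l$ yield $|w|\le(L+1)|\omega_0|$. For all other values, $\phi'(y)\le1/|y|$ shows that the two outputs differ by at most $2/L$. A union bound over the neurons gives $m(m^{-5}+9m^{-6})\le m^{-3}$.
\end{proof}

Suppose now, until the end of Section~\ref{fixed}, that $z$ has value at least $c_0$. The integer $(1,z)\cdot u_i$ is even, and it vanishes if $z$ satisfies the $k$ conjunctions drawn for $i$. Hence, with probability $1-o(1)$,
\begin{equation}\label{S}
S=\{i:(1,z)\cdot u_i=0\}\qquad\text{satisfies}\qquad|S|\ge J/(2n).
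\end{equation}

Call a neuron \emph{planted} if each coordinate of $(\omega,b)$ is within $1/(mP)$ of the corresponding coordinate of $(\sqrt m(1,z,0,0),0)$. This has prior probability at least $m^{-Cn}$. On every input, the preactivation of a planted neuron is within $1$ of an odd multiple of $\sqrt m$. Its sign on $x_i^\pm$ is $\pm$ if $i\in S$, and is the sign of $(1,z)\cdot u_i$ otherwise.

Call a neuron \emph{ordinary} if, on each $x_i^\pm$, its preactivation has modulus at least $\sqrt m$ and the sign of $\omega_{n+1}J+\zeta\omega_{n+2}i$. The last two coordinates of $\tilde x_i^\pm$ contribute a centred Gaussian with standard deviation at least $Am\sqrt v$. The remaining terms have standard deviation at most $2m^2Q\sqrt v$. Except with probability $m^{-3}$, the first contribution exceeds $3m^3Q\sqrt v$ in modulus on all inputs, and the second is at most $2m^3Q\sqrt v$. So, for any realization of the data, a neuron is ordinary with prior probability at least $1-m^{-3}$.

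The \emph{rounded} network replaces the outputs of the first layer by their signs. Let $\Lambda^\circ$ be its likelihood. If each neuron is planted or ordinary, rounding moves these outputs by less than $2/L$, so that $\Lambda\ge\Lambda^\circ/2$ on $\mathcal E$. For such a first layer,
\begin{equation}\label{round}
\E_\nu[\Lambda\mid W^1,b^1]\ge\tfrac12\E_\nu[\Lambda^\circ\mid W^1,b^1]-He^{-m/2}.
\end{equation}

Finally, for $N$ inputs, $G_{\ell+1}$ is a sum of conditionally independent positive semidefinite matrices of norm at most $Nv$. The matrix Chernoff inequality~\cite[Theorem~1.1]{tropp} shows that, if $\Phi(G_\ell)\succeq\lambda I$ and $\eta\in(0,1)$, then
\begin{equation}\label{chern}
\nu\big(G_{\ell+1}\succeq(1-\eta)\lambda I\mid G_\ell\big)\ge1-Ne^{-\eta^2\lambda/(2Nv)}.
\end{equation}

\subsection{Logarithmic depth}
\begin{prop}\label{massA}
In regime~\ref{A} with $\xi>0$ and $\beta=1$, if some assignment has value at least $c_0$, then $\mu(\mathcal R)\to1$ in probability over the data.
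\end{prop}
\begin{proof}
For $\theta\in\mathcal E$, a pair that is not split contributes at most $e^{m^{-3}}/4$ to $\Lambda$, because $\sigma(t)\sigma(-t)\le1/4$. By Lemma~\ref{split} and Fubini's theorem,
\begin{equation}\label{upA}
\E_{\rm data}\int_{\mathcal R^c}\Lambda\,d\nu\le(e^{m^{-3}}/4+m^{-3})^J+He^{-m/2}\le2\cdot4^{-J}.
\end{equation}

To bound the total mass from below, fix data satisfying~\eqref{S}. With prior probability at least $m^{-Cn^3}$, the first $n^2$ neurons are planted and the others are ordinary. Condition on such a first layer. Since $\zeta=0$, its rounded output takes only two values on the data, according to the common sign of the planted neurons. Let $G_\ell$ be the $2\times2$ matrices for these two values, and let $f^+,f^-$ be the corresponding values of $f$. The least eigenvalue of $G_2$ is $2n^2v$.

Choose $\chi'\in(1,\chi)$ with $\gamma\ln\chi'>1$, and then constants $\eta,\lambda_0>0$ with
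\[(1-\eta)e^{-4\sqrt{\lambda_0}}X(q_*+\eta)\ge\chi'.\]
By Hoeffding's inequality and~\eqref{var}, with probability $1-o(1)$ the diagonal entries of $G_\ell$ are at most $q_*+\eta$ for all $\ell_0\le\ell\le H$. For a small constant $c$, define $\lambda_2=2n^2v$ and
\[
\lambda_{\ell+1}=c\lambda_\ell\quad(\ell<\ell_0),\qquad\lambda_{\ell+1}=\min(\chi'\lambda_\ell,\lambda_0)\quad(\ell\ge\ell_0).
\]
All these numbers are at least $c'n^2v$. By Lemma~\ref{layer}\ref{l3} and~\eqref{chern}, $G_\ell\succeq\lambda_\ell I$ for all $2\le\ell\le H+1$, except with probability $o(1)+2He^{-cn^2}=o(1)$. Since $v(\chi')^H\to\infty$, it holds that $\lambda_{H+1}=\lambda_0$. On this event, $(f^+,f^-)$ has conditional density at least $c$ on $[-1,1]^2$.

Let $\rho=|S|/J\ge1/(2n)$. With probability at least $c\rho^2$, both $f^+$ and $-f^-$ lie in $[\rho/2,\rho]$. Apply $\sigma(t)\ge\frac12e^{t/2-t^2/8}$ to each factor of $\Lambda^\circ$. The linear terms cancel on the pairs outside $S$, so that
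\[
\Lambda^\circ\ge4^{-J}e^{|S|\rho/2-J\rho^2/4}\ge4^{-J}e^{n^8/16}.
\]
Together with~\eqref{round} and $\ln m=O(\ln n)$, this gives $\int\Lambda\,d\nu\ge4^{-J}e^{n^8/20}$. Markov's inequality applied to~\eqref{upA} concludes.
\end{proof}

\subsection{Fixed depth}\label{fixed}
The gain found above is lost when $\beta=1/K$, and a gain in volume is used instead. Here $s\to\infty$, and the choice $\zeta=1$ gives the values of $f$ on the different pairs a joint density that varies slowly. A pair that is not split confines its value to an interval of length $O(K)$, up to exponential tails. A planted neuron relaxes this constraint on every pair in $S$.

\begin{prop}\label{massB}
In regime~\ref{B} with $\xi>0$ and $\beta\in[1/K,1]$, let $\delta$ be small enough in terms of $a$ and $H$. If some assignment has value at least $c_0$, then $\mu(\mathcal R)\to1$ in probability over the data.
\end{prop}
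\begin{proof}
Let $\iota=s^{H-1}v\asymp m^\xi$. All exponents of $K$ below depend only on $H$. For $\delta$ small, these powers of $K$ are negligible against $m^{1/4}$, $\sqrt s$ and $\sqrt\iota$.

\emph{Step 1: a deterministic reference.} Let $G_\ell^+$ be the $J\times J$ matrices for the inputs $x_i^+$. Let $w=(\operatorname{sign}(Z_1J+Z_2i))_{i\le J}$, with $Z_1,Z_2$ independent standard Gaussians, and define
\[\bar G_2=s^2\E ww^\top+v\one\one^\top,\qquad\bar G_{\ell+1}=\Phi(\bar G_\ell).\]
These matrices do not depend on the random data. Let $w^j$ have entries $-1$ for $i<j$ and $+1$ for $i\ge j$. As $Z_1/Z_2$ is Cauchy, $\mathbb P(w=w^j)\ge c/J$ for $j\le J$. Also $w^j-w^{j+1}=2e_j$ and $w^{J+1}=-w^1$, which give $\sum_{j\le J}(u\cdot w^j)^2\ge|u|^2$. With Lemma~\ref{layer}\ref{l3}, it follows that
\begin{equation}\label{ref}
\bar G_\ell\succeq(cs^2/J)I\qquad(2\le\ell\le H+1).
\end{equation}
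Let $\mathcal G$ be the event that
\[(1-\tfrac1{2J})\bar G_\ell\preceq G_\ell^+\preceq(1+\tfrac1{2J})\bar G_\ell\qquad(2\le\ell\le H+1).\]
On $\mathcal G$, the two determinants agree up to a factor $2$. It is claimed that $\nu(\mathcal G^c)\le e^{-m^{1/3}}$ for any data, and that this also holds for the rounded network and conditionally on the first neuron.

Indeed, by Hoeffding's inequality, each entry of each $G_\ell^+$ is within $s^2m^{-1/4}$ of its conditional mean, except with probability $2e^{-\sqrt m/2}$. Since neurons are ordinary with probability at least $1-m^{-3}$, the mean of $G_2^+$ is entrywise within $Cs^2/m$ of $\bar G_2$ in all these cases. Suppose that $G_\ell^+-\bar G_\ell$ has entries at most $\eta s^2$ in modulus, with $J^2\eta$ small. By~\eqref{ref},
\[|\bar G_\ell^{-1/2}G_\ell^+\bar G_\ell^{-1/2}-I|_F\le CJ^2\eta.\]
By Pinsker's inequality, the two Gaussian laws are within $CJ^2\eta$ in total variation. So the entries of $\Phi(G_\ell^+)-\bar G_{\ell+1}$ are at most $CJ^2\eta s^2$ in modulus. By induction, the displayed norm is at most $CJ^{2H}m^{-1/4}\le1/(2J)$ at every level, which proves the claim.

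Define
\[
\psi=\int_\R(\sigma(t)\sigma(-t))^\beta dt\in[1,2K],\qquad\Lambda_0=\psi^J\det(4\pi\bar G_{H+1})^{-1/2}.
\]
By Hadamard's inequality, $\Lambda_0\ge(6s)^{-J}$, so that $e^{-m^{1/3}}=o(\Lambda_0)$.

\emph{Step 2: the mass outside $\mathcal R$.} Fix hidden weights in $\mathcal G$, and let $\mathcal I$ be the set of pairs that are not split. On $\mathcal E$,
\[\Lambda\le2\prod_{i\in\mathcal I}\big(\sigma(f(x_i^+))\sigma(-f(x_i^+))\big)^\beta.\]
Let $G_{\mathcal I}$ be the corresponding principal submatrix of $G_{H+1}^+$. Bound the Gaussian density by its maximum, and use $\det G^+_{H+1}\le(2s^2)^{J-|\mathcal I|}\det G_{\mathcal I}$. The mean of the right-hand side over the last layer is then at most
\[2\psi^{|\mathcal I|}\det(4\pi G_{\mathcal I})^{-1/2}\le3\Lambda_0(6s)^{J-|\mathcal I|}.\]
By Lemma~\ref{split} and Fubini's theorem,
\begin{equation}\label{upB}
\E_{\rm data}\int_{\mathcal R^c}\Lambda\,d\nu\le3\Lambda_0(1+6sm^{-3})^J+e^{-m^{1/3}}+He^{-m/2}\le4\Lambda_0 .
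\end{equation}

\emph{Step 3: amplification of one neuron.} Fix data satisfying~\eqref{S}, condition on the first neuron being planted, and consider the rounded network. With probability $1-o(1)$, the other neurons are ordinary and $\mathcal G$ holds. The two inputs of each pair outside $S$ then have the same outputs. Let $G_\ell^\circ$ be the matrices for the $N=J+|S|$ inputs $(x_i^+)_{i\le J}$ and $(x_i^-)_{i\in S}$. Below, the bounds defining $\mathcal G$ are used one layer at a time.

A preactivation of the second layer has the form $g_i+w_0\varsigma_i^\pm$ on $x_i^\pm$. Here $\varsigma_i^\pm$ is the sign of the planted neuron, $w_0\sim N(0,v)$, and $g\in\R^J$ is an independent centred Gaussian vector. The covariance of $g$ is at least $G_2^+-vJI\succeq\lambda'I$, where $\lambda'=cs^2/J\ge1$. Write $g=g'+\sqrt{\lambda'}Z$ with $Z$ standard and independent of $g'$. Given $(g',w_0)$, the covariance of the $N$ outputs is block diagonal, with one block per pair. Its quadratic form at a unit vector $(a_1,a_2)$ of block $i\in S$ is the conditional variance of $F(g_i)$, where
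\[
F(y)=a_1\phi(y+w_0)+a_2\phi(y-w_0)=\frac{(a_1+a_2)\sinh2y+(a_1-a_2)\sinh2w_0}{\cosh2y+\cosh2w_0}.
\]
The blocks outside $S$ correspond to $a_1a_2=0$.

With probability at least $c\sqrt{\lambda'}/s$, it holds that $|g_i'|\le\sqrt{\lambda'}$ and $\sqrt v\le|w_0|\le2\sqrt v$. In that case $g_i$ has conditional density at least $c/\sqrt{\lambda'}$ on $[-1,1]$. The two terms of the fraction are odd and even in $y$ respectively, and $|w_0|\le C$. Therefore
\[
\inf_{x\in\R}\int_{-1}^1(F(y)-x)^2dy\ge c(a_1+a_2)^2+c(a_1-a_2)^2w_0^2\ge cv .
\]
Multiplying these bounds gives $\Phi(G_2^\circ)\succeq csvI$.

Let $\Psi(x)=\min(x,\sqrt{sx},s^{3/2})$. The cases $x\le1$, $1\le x\le s$ and $x\ge s$ show that $s\min(\Psi(x),\sqrt{\Psi(x)})\ge\Psi(sx)$. Apply~\eqref{chern} with $\eta=1/2$ and Lemma~\ref{layer}\ref{l3} alternately. Each layer fails with probability at most $Ne^{-cs/N}$, and otherwise $G^\circ_\ell\succeq c\Psi(s^{\ell-2}v)I$ for $\ell\ge3$. So, with probability $1-o(1)$,
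\begin{equation}\label{low}
G_{H+1}^\circ\succeq\lambda I,\qquad\lambda=c\Psi(\iota).
\end{equation}

For $i\in S$, let $\Delta_{\ell,i}$ be the variance under $N(0,G_\ell^\circ)$ of the difference between the two coordinates of pair $i$. Then $\Delta_{2,i}=4v$. The variance $q$ of the coordinate $x_i^+$ is at least $cs^2/J\ge1$. Use Lemma~\ref{layer}\ref{l2} if $\Delta_{\ell,i}\le q/4$, and $|\phi|\le1$ otherwise, to obtain
\[\E[\Delta_{\ell+1,i}\mid G^\circ_\ell]\le Cs^2\Delta_{\ell,i}/\sqrt q\le Cs\sqrt J\,\Delta_{\ell,i}.\]
Apply Markov's inequality with the factor $K^2$ to each pair and layer, and recall that $\Delta_{\ell,i}\le8s^2$. With probability $1-o(1)$,
\begin{equation}\label{high}
\Delta_{H+1,i}\le\tau^2:=K^{3H}\min(\iota,s^2)\qquad(i\in S).
\end{equation}
By the definition of $\Psi$, it holds that $\lambda/\tau\ge cK^{-3H/2}\min(\sqrt\iota,\sqrt s)$.

\emph{Step 4: the total mass.} Fix hidden weights for which all events of Step~3 hold. Passing to the coordinates $f(x_i^+)$ and $f(x_i^+)-f(x_i^-)$ preserves volume. Fischer's inequality and~\eqref{high} thus give $\det G_{H+1}^\circ\le\tau^{2|S|}\det G_{H+1}^+$. Let $D=\sqrt{\lambda/N}\ge K^2$. By~\eqref{low}, the density of the $N$ values of $f$ on $[-D,D]^N$ is at least
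\[c\det(4\pi\bar G_{H+1})^{-1/2}(4\tau)^{-|S|}.\]
The integral of $\Lambda^\circ$ over this cube factorizes over the pairs. A pair outside $S$ contributes at least $\psi-2Ke^{-D/K}\ge\psi(1-1/K)$. A pair in $S$ contributes at least $D^2/4$, from the square $[0,D]\times[-D,0]$. The mean of $\Lambda^\circ$ over the last layer is therefore at least
\[
c\Lambda_0\Big(\frac{\lambda}{16N\tau\psi}\Big)^{|S|}\ge c\Lambda_02^{|S|}.
\]
Planting has probability at least $m^{-Cn}$, and $|S|\ge n^9/2$. Hence~\eqref{round} gives $\int\Lambda\,d\nu\ge\Lambda_0e^{n^8}$. Markov's inequality applied to~\eqref{upB} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Given an instance of~\eqref{gap}, generate the data of Section~\ref{data}, which have polynomial size. Run the sampler with $\epsilon=1/(4mL)$. For each neuron of the first layer, compute $\hat\omega$ from $\hat\theta$ and form the assignment $(\operatorname{sign}(\hat\omega_j\hat\omega_0))_{1\le j\le n}$. Accept if one of these assignments has value greater than $c_0^B$.

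In the second case of~\eqref{gap}, the algorithm never accepts. In the first case, Propositions~\ref{massA} and~\ref{massB} show that $\theta\in\mathcal R$ and $|\hat\theta-\theta|\le\epsilon$ with probability at least $3/4-o(1)$. Then $|\hat\omega_j-\omega_j|\le m\epsilon=1/(4L)$. This preserves all signs used by a revealing neuron, so the algorithm accepts. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.
\end{proof}

\section{Consequences for the flattened distribution}\label{flatsec}
For the potential~\eqref{U}, the proposal of~\cite{chak} is $\pi\propto e^{-T\circ U}$, where $T\ge0$ and $T(y)=y$ for $y\ge M+2c_T$, with $c_T$ a constant. The level is $M=U(0)=\beta K\ln2$ in~\cite[Corollary~5.5]{chak}. The general choice in~\cite[Corollary~2.4]{chak}, with the constants of~\cite[Proposition~5.4]{chak}, is
\[M=10\beta K\ln2+\beta^2K^2(m+1)/\alpha.\]
Both are $O(K^2m)$ in the regimes considered here.

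\begin{corollary}\label{flat}
Theorem~\ref{hard} also holds for $\pi$ in place of $\mu$, for any $M=O(K^2m)$. In particular, fix a rational $\alpha>0$ and $H\ge2$, and let $\beta=1/K$. Then~\eqref{chakcond} holds for all large $m$, but there is no polynomial sampler for $\pi$ unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}
\begin{remark}
By~\eqref{jensen} below, for $\beta=1/K$ rejection sampling from the prior accepts with probability at least $e^{-1-2s}$, whatever $K$ and $H$ are. So $\alpha\ge cm$ suffices for polynomial sampling at every depth. By Theorem~\ref{hard}, no condition $\alpha\ge m^a$ with $a<1$ suffices at all fixed depths, unless $\mathrm{NP}=\mathrm{RP}$. By comparison,~\eqref{chakcond} allows $\alpha$ of order $1/m$.
\end{remark}
\begin{proof}
Since $-\ln\sigma(t)\le1+|t|$ and $\E_\nu f(x)^2\le4s^2$, Jensen's inequality gives
\begin{equation}\label{jensen}
\int\Lambda\,d\nu\ge e^{-\beta K(1+2s)}.
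\end{equation}
For the data of Section~\ref{data}, it holds that $d\ge m^2$ and $K\le m^{1/4}$. Hence $M'=M+2c_T\le d/20$ and $\beta K(1+2s)\le d/4$. The functions $e^{-U}$ and $e^{-T\circ U}$ take values in $[0,1]$ and agree outside the ball $\{\alpha|\theta|^2\le M'\}$. The volume of this ball, divided by $\int e^{-\alpha|\theta|^2}d\theta$, is
\[\frac{(M')^{d/2}}{\Gamma(d/2+1)}\le\Big(\frac{2eM'}d\Big)^{d/2}\le\Big(\frac e{10}\Big)^{d/2}.\]
With~\eqref{jensen}, this yields
\[
\mathrm{TV}(\mu,\pi)\le\frac{\int|e^{-U}-e^{-T\circ U}|}{\int e^{-U}}\le e^{d/4}\Big(\frac e{10}\Big)^{d/2}\le e^{-d/3}.
\]
The proof of Theorem~\ref{hard} therefore applies to $\pi$. The last assertion is the case $a=0$ of regime~\ref{B}, in which $\xi=(H-1)/2>0$.
\end{proof}

\end{document}
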